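# The Complexity of Ruling Sets in One-Round Distributed Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $\beta$-ruling sets in the *distributed sketching* model. Every vertex of an $n$-vertex graph with maximum degree $\Delta$ sends one message about its neighborhood to a referee, and the cost is the length of the longest message. The *hierarchical sampling* technique used by Konrad, Pemmaraju, Riaz, and Robinson (DISC 2019) solves the problem with $O(\Delta^{1/\beta}\log^2 n)$ bits. We show that this is optimal up to polylogarithmic factors for every $\beta\ge 2$, constant or not, provided that $\Delta\le n^{1/16}$: any public-coin protocol that succeeds with probability $2/3$ needs $\Omega(\Delta^{1/\beta}/\log^8\Delta)$ bits.

It follows that on general graphs the smallest radius achievable with polylogarithmic messages is $\beta=\Theta(\log n/\log\log n)$. One-pass insertion-deletion streaming algorithms are known to achieve $\beta=O(\log\log n)$ with polylogarithmic space per vertex *on average*, so the two models are exponentially far apart on this problem. Our proof combines blow-ups of high-girth graphs, an information-theoretic symmetry argument, and a counting lemma in the style of Kleitman and Winston.

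# 1 Introduction

An independent set of a graph is a *$\beta$-ruling set* if no vertex is more than $\beta$ hops away from it. The case $\beta=1$ is the *maximal independent set (MIS)* problem, and raising $\beta$ trades the quality of the solution for computational resources. This paper asks how favorable that trade can be when each vertex must compress its neighborhood on its own.

Konrad, Pemmaraju, Riaz, and Robinson [11] compute ruling sets of massive graphs by hierarchical sampling, with two different schedules of sampling rates. In the $k$-machine model their rates form a geometric progression, and the running time is $\tilde O(\beta n\Delta^{1/\beta}/k^2)$. In the streaming model their rates fall doubly exponentially, and the space is $\tilde O(\beta n^{1+1/2^{\beta-1}})$. The second schedule has a far better dependence on $\beta$, but it lets a few vertices store a very large number of edges. We show that this imbalance is unavoidable. If every vertex has the same budget and $\Delta\le n^{1/16}$, no one-round algorithm improves on the factor $\Delta^{1/\beta}$ by more than a polylogarithmic factor.

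**The distributed sketching model**

The input is a graph on vertex set $[n]$ with maximum degree at most $\Delta$. Each vertex knows $n$, $\Delta$, its own ID, and the IDs of its neighbors. Using public and private randomness, all vertices simultaneously send one message to a referee, who must output a $\beta$-ruling set. A protocol has *message size* $t\ge1$ if no message is longer than $t$ bits. Local computation is unrestricted.

This is the one-round broadcast congested clique, and its input is distributed as in the $k$-machine model with one vertex per machine. It also captures the streaming algorithms that keep a separate linear sketch of each neighborhood [1], such as the insertion-deletion algorithm of [11]. The main obstacle to lower bounds is that every edge is seen by both endpoints. Messages can therefore be combined so that edges cancel, which is how connectivity is solved with $O(\log^3 n)$ bits [1].

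## 1.1 Main Contributions

**A lower bound for every radius.** For $\beta\ge2$ and $\Delta\le n^{1/16}$, we prove that computing a $\beta$-ruling set with probability $2/3$ requires message size $\Omega(\Delta^{1/\beta}/\log^8\Delta)$ (Theorem 2). The hidden constant does not depend on $\beta$, and the messages need not be linear sketches. Hierarchical sampling achieves $O(\Delta^{1/\beta}\log^2 n)$ (Theorem 1). We know of no published lower bound for any $\beta\geq2$ in this model.

**An exponential separation from streaming.** On general graphs, the optimal radius for polylogarithmic message size is $\Theta(\log n/\log\log n)$ (Corollary 11). At radius $\lceil\log\log n\rceil+1$, the streaming algorithm of [11] uses $\tilde O(n)$ space, while the message size must be $n^{\Omega(1/\log\log n)}$.

Our bound concerns the longest message in one round. It is not a lower bound on total streaming space or on multi-round $k$-machine algorithms. It also could not be derived from a bound on total length, because the *average* message can be as short as $\tilde O(\beta\Delta^{1/(2^\beta-1)})$ bits.

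**Technique.** We force the referee to output vertices from many large candidate sets, and show that it cannot be sure that they are non-adjacent. The difficulty is that the referee picks these vertices after reading the messages, so it can pick atypical ones, as hierarchical sampling does. We prove that one edge stays hidden even if the IDs and neighborhoods of its endpoints are heavily biased. A counting lemma then handles all of the referee's choices at once.

## 1.2 Related Work

For MIS, Assadi, Kol, and Oshman [4] proved that one-round sketches need nearly $\sqrt n$ bits, and Assadi, Kol, and Zhang [5] gave multi-round lower bounds. Other lower bounds in the model concern spanning forests and connectivity [13, 14, 15].

One-pass streaming algorithms for MIS need $\Omega(n^2)$ space [2, 8]. Assadi and Dudeja [3] improved the space bound of [11] for $\beta$-ruling sets to $\tilde O(\beta n^{1+1/(2^\beta-1)})$. They also proved lower bounds for $(\alpha,\alpha-1)$-ruling sets, whose vertices must be $\alpha$ hops apart. Cambus, Kuhn, Pai, and Uitto [7] find 2-ruling sets in $O(1)$ semi-streaming passes or congested clique rounds. The term $\Delta^{1/\beta}$ also appears in the LOCAL round lower bounds of Balliu, Brandt, Kuhn, and Olivetti [6]. Locality arguments do not apply here, since the referee hears from the whole graph.

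We borrow three ideas. Joining two copies of a construction by a biclique is a device from MIS lower bounds [4, 8]. Hiding an edge in a random subgraph of a high-girth graph is standard for distance problems (see, e.g., [9]). Lemma 9 is a weighted multipartite form of the counting method of Kleitman and Winston [10].

**Remark:** The proofs of Lemma 4, Claim 7, and Lemma 9 are in the appendix. Logarithms are base 2, and $d_{TV}$ is total variation distance. We use Pinsker's inequality in the form $d_{TV}\le\sqrt{\mathrm{KL}/2}$.

# 2 An $\tilde O(\Delta^{1/\beta})$ upper bound via hierarchical sampling

For reference, we state the hierarchical sampling algorithm of [11] as a sketching protocol. No new idea is involved, and the second bound below corresponds to that of [3].

▶ **Theorem 1.** *For every $\beta\ge1$, a $\beta$-ruling set can be computed with probability $1-n^{-5}$ using message size $O(\Delta^{1/\beta}\log^2n)$. With different sampling rates, every message has expected length $O(\beta\Delta^{1/(2^\beta-1)}\log^2n)$.*

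**Proof.** Fix rates $1=q_0\ge q_1\ge\dots\ge q_\beta=1/\Delta$. Give each vertex a public uniform rank in $[0,1]$. For $i<\beta$, let $S_i$ be the set of vertices of rank at most $q_i$. The *level* of $v$ is the largest $i<\beta$ with $v\in S_i$.

A vertex of level $i$ is *light* if it has at most $6(q_i/q_{i+1})\log n$ neighbors in $S_i$. A light vertex sends these neighbors, and any other vertex only says that it is not light. An edge between light vertices is reported by an endpoint of minimum level. The referee can thus output an MIS of the subgraph induced by the light vertices.

Consider a vertex of level $i$. If $i<\beta-1$, the probability that it is not light and has no neighbor in $S_{i+1}$ is at most $n^{-6}$. If $i=\beta-1$, its expected number of neighbors in $S_i$ is at most $q_i/q_{i+1}$, so by a Chernoff bound it is light except with probability $n^{-6}$. If none of these failures occurs, every vertex is within $\beta-1$ hops of a light vertex, and hence within $\beta$ hops of the output.

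The rates $q_i=\Delta^{-i/\beta}$ give the first bound. The expected message length is $O(\sum_i (q_i^2/q_{i+1})\log^2n)$, so the rates $q_i=\Delta^{-(2^i-1)/(2^\beta-1)}$ give the second. ◀

# 3 An $\tilde\Omega(\Delta^{1/\beta})$ lower bound for $\Delta\le n^{1/16}$

▶ **Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all integers $\beta,\Delta\ge2$, $n\ge\Delta^{16}$, and $1\le t\le c\,\Delta^{1/\beta}/\log^8\Delta$. For every randomized protocol with message size $t$, there is an $n$-vertex graph of maximum degree at most $\Delta$ on which it outputs a $\beta$-ruling set with probability at most $\exp(-\Delta)$.*

The rest of this section proves Theorem 2. Sections 3.1 and 3.2 build the hard graph and define what it means for the messages to certify a non-edge. Section 3.3 shows that a single gadget hides an edge. Section 3.4 deduces that every protocol errs with probability at least $\Delta^{-8}$, and Section 3.5 amplifies this error.

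Let $\ell=\lceil\log\Delta\rceil$, $r=2\ell^2$, and $M=10^4\ell$. Let $D$ be a prime with $tM\le D\le2tM$, and define

$$\Gamma=64\ell^2rM^2,\qquad K=2\Gamma D,\qquad \Lambda_i=32\beta K^i,\qquad b_i=M\Lambda_i\qquad(0\le i<\beta).$$

We have $K=O(t\ell^7)$ and $(4\beta r)^{1/\beta}\le4\ell$. So, if $c$ is small enough,

$$4\beta rK^\beta\le\Delta.\tag{1}$$

In particular, $\beta\le\ell$, $\Delta\geq10^6$, and each of $\Lambda_i$, $2r$, and $2M$ is at most $\Delta$.

## 3.1 The lower bound gadget

Lazebnik and Ustimenko [12] construct, for every prime power $q$ and odd $k\ge3$, a $q$-regular bipartite graph with $2q^k$ vertices and girth at least $k+5$. It is the incidence graph of a flag-transitive geometry, that is, its side-preserving automorphisms act transitively on its edges.

Let $H$ be this graph for $q=D$ and $k=2\beta+1$, with sides $V_1,V_2$. Fix an edge $e^*=x_1x_2$ with $x_s\in V_s$. We write $\operatorname{dist}$ for distance in $H-e^*$, so $\operatorname{dist}(x_1,x_2)\ge2\beta+5$.

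A *gadget with block size $b$* is attached to two disjoint vertex sets $T_1,T_2$, called its *terminal sets*. For every $y\in V(H)$ it has two *blocks* $B(y,1)$ and $B(y,2)$ of new vertices. The four blocks with $y\in\{x_1,x_2\}$ have $b-1$ vertices, and all others have $b$. Define

$$\sigma(y)=\begin{cases}\{s\}&\text{if }\operatorname{dist}(y,x_s)\le1,\\ \{1,2\}&\text{otherwise,}\end{cases}\qquad\quad\tau(y)=\begin{cases}1&\text{if }\operatorname{dist}(y,x_1)\le2,\\2&\text{otherwise.}\end{cases}$$

Let $\operatorname{main}(x_s)=T_s$, and let $\operatorname{main}(y)=B(y,\tau(y))$ for all other $y$.

The *skeleton* of the gadget is a graph whose nodes are the blocks and the terminal sets. For every $y\in V(H)$, $z\in N_H(y)$, and $s\in\sigma(y)$, it *links* $\operatorname{main}(y)$ with $B(z,s)$. In the gadget itself, each pair of vertices from linked nodes is an edge independently with probability $1/2$.

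The purpose of doubling the blocks is to give $T_1$ a block in each of its $D$ directions, including the direction of $e^*$, without bringing it close to $T_2$.

▶ **Lemma 3.**

*(a) If $z\notin\{x_1,x_2\}$ and $y\in N_H(z)$, then $\tau(z)\in\sigma(y)$.*

*(b) The nodes linked with $\operatorname{main}(y)$ are exactly the blocks $B(z,s)$ with $z\in N_H(y)$ and $s\in\sigma(y)$, together with $T_s$ if $\operatorname{dist}(y,x_s)=1$.*

*(c) In the skeleton, $T_1$ and $T_2$ are more than $2\beta$ hops apart, and at most $2D^d$ blocks are at distance $d$ from $T_s$.*

**Proof.** (a) If $\sigma(y)=\{s\}$, then $\operatorname{dist}(z,x_s)\le2$, and so $\tau(z)=s$.

(b) This is immediate for $y\in\{x_1,x_2\}$. For any other $y$, part (a) shows that $\operatorname{main}(y)$ also receives a link from $\operatorname{main}(z)$ for each $z\in N_H(y)$. If $z=x_s$, this node is $T_s$. Otherwise it is already among the listed blocks, again by (a).

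(c) Map $B(y,s)$ to $y$ and $T_s$ to $x_s$. Links map to edges of $H$, which gives the bound $2D^d$. The only links that map to $e^*$ are $T_1B(x_2,1)$ and $T_2B(x_1,2)$. The block $B(x_2,1)$ has no other link, because every $H$-neighbor $y\ne x_1$ of $x_2$ has $\sigma(y)=\{2\}$. Likewise, $B(x_1,2)$ has no other link. Hence a path from $T_1$ to $T_2$ maps to a walk in $H-e^*$. ◀

## 3.2 The lower bound graph

The random graph $G$ starts with two *teams* of $\beta r$ vertices each, called *roots*. We build sets $C_0(p),\dots,C_\beta(p)$ for every root $p$, beginning with $C_0(p)=\{p\}$. For $i=0,\dots,\beta-1$ in turn:

1. For every two distinct roots $p,p'$ of the same team, attach $M$ independent gadgets of block size $b_i$ to the terminal sets $C_i(p)$ and $C_i(p')$. These are the *level-$i$ gadgets*.
2. If a block of such a gadget is at skeleton distance $d\le\beta-i$ from $C_i(p)$, add its vertices to $C_{i+d}(p)$. Do the same for $p'$.

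By Lemma 3(c), all the sets $C_i(p)$ are disjoint. Finally, add all edges between $C_\beta(p)$ and $C_\beta(p')$ whenever $p$ and $p'$ are in different teams.

A *transversal at level $i<\beta$* is a set of $r$ vertices $u_j\in C_i(p_j)$, where $p_1,\dots,p_r$ are distinct roots of one team.

▶ **Lemma 4.** *We have $|C_i(p)|\le K^i$ for all $i$ and $p$. Every outcome of $G$ has at most $\Delta^3$ vertices and maximum degree less than $\Delta$. In every outcome, each transversal is independent and each $\beta$-ruling set contains a transversal.*

**Distributions and certificates**

Fix a set $\mathcal I\subseteq[n]$ of $\Delta^7$ IDs. Let $P_0$ be the distribution that draws $G$ and gives each vertex an independent uniform ID from $\mathcal I$. Two vertices $u,u'$ in opposite terminal sets of some gadget form a *terminal pair*. For each terminal pair, let $P_{uu'}$ be $P_0$ with the edge $uu'$ added.

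Until Section 3.5, fix a deterministic message function $F$. A vertex with ID $x$ whose neighbors have ID set $N$ sends $F(x,N)$, a string of at most $t$ bits. Since IDs may collide, we extend $F$ arbitrarily to all $x\in\mathcal I$ and $N\subseteq\mathcal I$.

Let $u,u'$ be a terminal pair of a gadget $g$. Let $U$ consist of $u$, $u'$, and the vertices in the blocks of $g$. The *outer set* of $v\in U$ is the set of IDs of its neighbors outside $U$. The *view* of $(g,u,u')$ lists the ID, the outer set, and the message of every vertex in $U$. With $\delta=\Delta^{-5}$, we say that $g$ *certifies* $uu'$ if the view takes a value $\xi$ with

$$P_{uu'}(\xi)<\delta\,P_0(\xi).$$

▶ **Lemma 5.** *Let $Z$ consist of all IDs and all edges that are not inside $U$.*

*(a) $P_{uu'}[g\text{ certifies }uu'\mid Z]\le\delta$.*

*(b) If an event $\mathcal E$ is determined by the IDs and messages of all vertices, then $P_0[\mathcal E\text{ and }g\text{ does not certify }uu']\le P_{uu'}[\mathcal E]/\delta$.*

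**Proof.** The variable $Z$ has the same law under both distributions and is independent of the edges inside $U$. It affects the view only through the IDs and outer sets listed there. So for $P\in\{P_0,P_{uu'}\}$ and every $\xi$ consistent with $Z$, we have $P(\xi\mid Z)=P(\xi)/\pi(\xi)$. Here $\pi(\xi)$ is the probability of the IDs and outer sets in $\xi$, which is the same under both distributions.

Thus $\xi$ is certifying exactly when $P_{uu'}(\xi\mid Z)<\delta P_0(\xi\mid Z)$. Summing over the certifying $\xi$ gives (a). Since $Z$ and $\xi$ determine all messages, summing over the other $\xi$ gives (b). ◀

## 3.3 A Lower Bound for a Single Gadget

Fix a level-$i$ gadget $g$ with a terminal pair $u_1\in T_1$, $u_2\in T_2$, and write $\Lambda=\Lambda_i$ and $b=b_i$. Fix the IDs of all vertices outside $U$ that can be adjacent to a block of $g$.

We allow the ID and the outer set of each $u_s$ to be biased. For $s\in\{1,2\}$, let $\nu_s$ be a distribution on $\mathcal I$. Let $\mu_s$ and $\kappa_s(\cdot\mid x,N)$, for all $x\in\mathcal I$ and $N\subseteq\mathcal I$, be distributions on subsets of $\mathcal I$. Assume that, pointwise,

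$$\nu_s\le\Lambda/|\mathcal I|\qquad\text{and}\qquad\kappa_s(\cdot\mid x,N)\le100\Lambda\,\mu_s.\tag{2}$$

For $\alpha\in\{0,1\}$, let $Q_\alpha$ be the law of the view generated as follows.

- Draw the ID $X_s$ of $u_s$ from $\nu_s$, independently for $s=1,2$.
- Independently draw the IDs of the block vertices and their incident edges, as in $P_0$.
- Include the edge $u_1u_2$ if and only if $\alpha=1$.
- Draw the outer set of each $u_s$ from $\kappa_s(\cdot\mid X_s,N)$ with fresh randomness, where $N$ is the set of IDs of its neighbors in $U$.

▶ **Lemma 6.** $d_{TV}(Q_0,Q_1)\le0.16$.

The idea is to find, inside the gadget, a copy of $H$ in which *every* vertex has an ID as biased as those of $u_1$ and $u_2$. In that copy, $e^*$ is an edge like any other. The following claim supplies the biased IDs. A *punctured list* has $b$ positions, of which one is a hole and the others hold IDs.

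▷ **Claim 7.** If $\nu\le\Lambda/|\mathcal I|$, there is a distribution $\mathcal L_\nu$ on punctured lists with two properties.

(a) Filling the hole with an independent sample of $\nu$ gives a list within distance $\exp(-M)$ of uniform on $\mathcal I^b$.

(b) Deleting the hole gives a list within distance $0.01$ of uniform on $\mathcal I^{b-1}$.

**Proof of Lemma 6.** The *type* of $y\in V(H)$ is $(s,d)$ if $\operatorname{main}(y)$ is at skeleton distance $d\le\beta-i$ from $T_s$, and is *far* otherwise. At most $2\beta+3$ types occur, and only $x_s$ has type $(s,0)$. By Lemma 3(b), the type $\theta$ of $y$ determines $\sigma(y)$, so we may write $\sigma(\theta)$.

For $y\notin\{x_1,x_2\}$, the type also determines the law $\mathcal O_\theta$ of the outer set of a vertex in $\operatorname{main}(y)$. For the far type this set is empty. For type $(s,d)$ it comes from $T_s\setminus\{u_s\}$ if $d=1$, from the level-$(i+d)$ gadgets of the same root if $i+d<\beta$, and from the other team if $i+d=\beta$. The outer sets of the block vertices are independent of each other and of the IDs and edges inside $U$.

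**A symmetric experiment.** We prepare each vertex of $H$ for several types at once. All draws use fresh randomness.

1. For each $s$ and $z\in V_s$, draw two IDs $v_z,v'_z$ from $\nu_s$, and two punctured lists $L(z,1),L(z,2)$ from $\mathcal L_{\nu_s}$.
2. For each edge $f$ of $H$, draw a fair bit $A_f$.
3. For each $s$, each $y\in V_s$, and each type $\theta\ne(3-s,0)$, do the following.
   - The *slots* of $(y,\theta)$ are the entries of the lists $L(z,s')$ with $z\in N_H(y)$ and $s'\in\sigma(\theta)$. If $\sigma(\theta)=\{1,2\}$, then each $v'_z$ with $z\in N_H(y)$ is a slot too. Select each slot with probability $1/2$.
   - Let $N(y,\theta)$ consist of the IDs in the selected slots and the IDs $v_z$ with $z\in N_H(y)$ and $A_{yz}=1$.
   - Draw a set $R(y,\theta)$ from $\kappa_s(\cdot\mid v_y,N(y,\theta))$ if $\theta=(s,0)$, and from $\mathcal O_\theta$ otherwise.
   - Compute the message $F\big(v_y,\,N(y,\theta)\cup R(y,\theta)\big)$.

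For $y\in V_s$, let $R_y=R(y,(s,0))$. Let $O_y$ consist of $R_y$ and the at most $2\beta+2$ messages of $y$, and let $O=(O_y)_y$. Let $W$ consist of all draws other than $A$ and the sets $R_y$. Then $W$ is independent of $A$.

**The experiment reveals little about $A_{e^*}$.** By (2), the law of $R_y$ given $(A,W)$ always has divergence at most $\log(100\Lambda)$ from the fixed distribution $\mu_s$. Hence $\mathbf I[A:R_y\mid W]\le\log(100\Lambda)$, and

$$\mathbf I[A:O_y\mid W]\le\log(100\Lambda)+(2\beta+2)(t+1)\le8t\ell.$$

The bits $A_f$ are independent given $W$, and the $O_y$ are independent given $(A,W)$. Therefore

$$\sum_{f\in E(H)}\mathbf I[A_f:O\mid W]\le\mathbf I[A:O\mid W]\le\sum_y\mathbf I[A:O_y\mid W]\le8t\ell\,|V(H)|.$$

The experiment is invariant under the side-preserving automorphisms of $H$, so the $D|V(H)|/2$ terms on the left are equal. It follows that $\mathbf I[A_{e^*}:W,O]\le16t\ell/D\le0.0016$.

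If the laws of $(W,O)$ given $A_{e^*}=0$ and given $A_{e^*}=1$ are at distance $\varepsilon$, then each is at distance $\varepsilon/2$ from their average. Pinsker's inequality gives $\varepsilon\le\sqrt{2\cdot0.0016}<0.06$.

**Recovering the gadget.** We assign IDs as follows. The vertex $u_s$ gets the ID $v_{x_s}$ and is called the *representative* of $x_s$. For $z\in\{x_1,x_2\}$, the block $B(z,s)$ gets the list $L(z,s)$ with its hole deleted. For any other $z$, the block $B(z,s)$ gets $L(z,s)$ with the hole filled by $v_z$ if $s=\tau(z)$, and by $v'_z$ otherwise. The vertex that receives $v_z$ is the representative of $z$.

The representatives of $y$ and $z$ are adjacent if $yz\in E(H)$ and $A_{yz}=1$. If $y$ has type $\theta$, its representative is also adjacent to the vertices occupying the selected slots of $(y,\theta)$, and its outer set is $R(y,\theta)$. Edges between non-representatives, and the outer sets of non-representatives, are drawn afresh as in $P_0$.

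We check that this uses exactly the vertex pairs that the gadget prescribes. Fix $y$ and $z\in N_H(y)$, and apply Lemma 3(b).

- Suppose $z\notin\{x_1,x_2\}$. By Lemma 3(a), the blocks of $z$ linked with $\operatorname{main}(y)$ contain the representative of $z$. They contain the vertex that received $v'_z$ exactly when $\sigma(y)=\{1,2\}$. Their other vertices are the list entries that we made slots.
- Suppose $z\in\{x_1,x_2\}$. Then $\sigma(y)$ is a singleton, so $v'_z$ is not a slot, and the linked block of $z$ consists of list entries only. The representative of $z$ lies in a node linked with $\operatorname{main}(y)$ unless $yz=e^*$.

So each prescribed pair inside $U$ gets its own fair coin, and $A_{e^*}$ decides the pair $u_1u_2$. Conditioned on $A_{e^*}=\alpha$, and given all IDs and hole positions, the edges and outer sets have the same law as in $Q_\alpha$. Only the law of the block IDs differs. The blocks receive lists that are independent of each other and of $v_{x_1},v_{x_2}$. By Claim 7, the resulting view is therefore within distance $\Delta^3\exp(-M)+4\cdot0.01\le0.05$ of $Q_\alpha$.

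Finally, this view can be computed from $(W,O)$ and the fresh draws, without access to $A$. Indeed, $(W,O)$ contains all IDs, as well as the outer sets and messages of the representatives. The neighborhood of a non-representative does not involve $A$. Hence $d_{TV}(Q_0,Q_1)\le0.05+0.06+0.05$. ◀

## 3.4 A Lower Bound for Multiple Gadgets

Fix a transversal $u_1,\dots,u_r$ at level $i$ with roots $p_1,\dots,p_r$, and write $\Lambda=\Lambda_i$. Let $\mathcal G$ be the set of level-$i$ gadgets that join two of these roots. The transversal is *fully certified* if, for all $j<k$, all $M$ gadgets of $\mathcal G$ between $p_j$ and $p_k$ certify $u_ju_k$. We bound the probability of this event under $P_0$.

Let $Z_0$ consist of

- the IDs of all vertices other than $u_1,\dots,u_r$ and the block vertices of $\mathcal G$, and
- the edge coins of all pairs with no endpoint in a block of $\mathcal G$.

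Condition on any value of $Z_0$. What remains random is the ID $X_j$ of each $u_j$ and, for each $g\in\mathcal G$, the variable $Y_g$ listing the IDs of its block vertices and their incident edges. No edge joins blocks of two gadgets in $\mathcal G$, so these variables are independent.

For a gadget $g\in\mathcal G$ at $p_j$, let $N_{j,g}$ be the set of IDs of the neighbors of $u_j$ in its blocks. Define

$$\omega_j=\big(X_j,(N_{j,g})_g\big).$$

No block is linked with both terminal sets, so all components of $\omega_1,\dots,\omega_r$ are independent. Given $\omega_1,\dots,\omega_r$, the $Y_g$ remain independent. For a gadget $g$ between $p_j$ and $p_k$, the conditional law of $Y_g$ depends only on $(N_{j,g},N_{k,g})$, and the view of $(g,u_j,u_k)$ is a function of $(\omega_j,\omega_k,Y_g)$. Consequently,

$$P_0[\text{fully certified}\mid Z_0]=\mathbf E\prod_{j<k}\phi_{jk}(\omega_j,\omega_k),\tag{3}$$

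where $\phi_{jk}(\omega_j,\omega_k)$ is the conditional probability that all $M$ gadgets certify $u_ju_k$.

▶ **Lemma 8.** *Let $w_j(\omega_j)$ and $w_k(\omega_k)$ be $[0,1]$-valued functions with means $m_j,m_k\ge1/\Lambda$. Then $\mathbf E[w_jw_k\phi_{jk}]\le m_jm_k/2$.*

**Proof.** Assume that $j=1$ and $k=2$. Let $\tilde P$ be $P_0[\,\cdot\mid Z_0]$ reweighted by $w_1w_2/(m_1m_2)$. It suffices to find one gadget between $p_1$ and $p_2$ that certifies $u_1u_2$ with $\tilde P$-probability at most $1/2$. We call a law *original* if it is taken before the reweighting.

Under $\tilde P$, each $\omega_s$ has density at most $\Lambda$ relative to its original law. So its divergence from that law is at most $\ell$, and the law $\nu_s$ of $X_s$ satisfies $\nu_s\le\Lambda/|\mathcal I|$. Let $\lambda_{s,g}$ be the original law of $N_{s,g}$. Divergence from a product distribution is superadditive. Applying this conditionally on $X_s$ gives

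$$\sum_{s=1}^2\sum_g\mathrm{KL}\big(\tilde P_{X_s,N_{s,g}}\,\big\|\,\nu_s\otimes\lambda_{s,g}\big)\le2\ell,$$

where $g$ ranges over the $M$ gadgets between $p_1$ and $p_2$. Fix a gadget $g$ for which both terms are at most $2\ell/M$, and write $N_s=N_{s,g}$. By Pinsker's inequality, the law of $(X_s,N_s)$ under $\tilde P$ is within distance $0.01$ of $\nu_s\otimes\lambda_{s,g}$.

Let $R_s$ be the outer set of $u_s$ with respect to $g$, and let $\mu_s$ be its original law. The view is a function of $X_1,X_2,Y_g,R_1,R_2$, and these five variables are originally independent. Replace $w_s$ by its original conditional expectation given $(X_s,N_s,R_s)$, extended by zero outside the support. This does not change the joint law of the five variables under $\tilde P$. Put $\bar w_s(x,N)=\mathbf E_{R\sim\mu_s}w_s(x,N,R)$ and

$$\kappa_s(R\mid x,N)=\begin{cases}\mu_s(R)\,w_s(x,N,R)/\bar w_s(x,N)&\text{if }\bar w_s(x,N)\ge m_s/100,\\ \mu_s(R)&\text{otherwise.}\end{cases}$$

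Then (2) holds. Moreover, $Z_0$ fixes the IDs of all vertices outside $U$ that can be adjacent to a block of $g$. So Lemma 6 applies, and we compare $Q_0$ and $Q_1$ with the distributions at hand.

Under $\tilde P$, the second case in the definition of $\kappa_s$ has probability at most $0.01$. In the first case, $\kappa_s$ is the true conditional law of $R_s$. Hence the laws of $(X_s,N_s,R_s)$ under $\tilde P$ and in the process defining $Q_0$ are within distance $0.02$. In both settings the two triples are independent, and given them, $Y_g$ has its original law conditioned on $(N_1,N_2)$. The view under $\tilde P$ is thus within distance $0.04$ of $Q_0$.

In the process defining $Q_1$, the five variables have density at most $\Lambda^2(100\Lambda)^2$ relative to their original law. Since $Z$ determines $Z_0$, Lemma 5(a) gives

$$Q_1[g\text{ certifies }u_1u_2]\le10^4\Lambda^4\delta\le0.01.$$

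By Lemma 6, $\tilde P[g\text{ certifies }u_1u_2]\le0.04+0.16+0.01<1/2$. ◀

Lemma 8 only saves a factor of 2 for a single pair. The next lemma turns this into a factor of almost $\Lambda$ for each vertex.

▶ **Lemma 9.** *Let $\omega_1,\dots,\omega_r$ be independent, and let the $[0,1]$-valued functions $\phi_{jk}$ satisfy the conclusion of Lemma 8 for all weights allowed there. If $h$ is an integer with $r\Lambda<2^h$, then $\mathbf E\prod_{j<k}\phi_{jk}\le2^r\Lambda^{h-r}$.*

We apply Lemma 9 to (3) with $h=2\ell$. Since $\Lambda^h\le2^{2\ell^2}=2^r$, a fixed transversal at level $i$ is fully certified with probability at most $(4/\Lambda_i)^r$. There are at most $2\binom{\beta r}{r}K^{ir}\le2(3\beta K^i)^r$ transversals at that level. Therefore

$$P_0[\text{some transversal is fully certified}]\le2\beta\,(3/8)^r\le0.1.\tag{4}$$

Let $\mathcal D$ be the uniform mixture of $P_0$ and all the $P_{uu'}$, conditioned on the IDs being distinct. Treating unused IDs as isolated vertices, $\mathcal D$ is a distribution on graphs with vertex set $\mathcal I$ and maximum degree at most $\Delta$. It does not depend on $F$.

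▶ **Lemma 10.** *Every deterministic referee fails to output a $\beta$-ruling set with probability at least $\Delta^{-8}$ on a graph drawn from $\mathcal D$.*

**Proof.** Let $\eta_0$ and $\eta_{uu'}$ be the probabilities, under $P_0$ and $P_{uu'}$, that the IDs are distinct and the referee fails. The IDs collide with probability at most $\Delta^6/\Delta^7\le0.1$. By (4), with $P_0$-probability at least $0.8-\eta_0$, the IDs are distinct, the output is correct, and no transversal is fully certified. By Lemma 4, the output then contains a terminal pair that one of its $M$ gadgets does not certify.

Let $\mathcal E_{uu'}$ be the event that the IDs are distinct and the output contains $u$ and $u'$. Under $P_{uu'}$ this event is a failure. Lemma 5(b) and a union bound give

$$0.8-\eta_0\le\frac M\delta\sum_{uu'}\eta_{uu'}.$$

So $\eta_0+\sum_{uu'}\eta_{uu'}\ge0.8\,\delta/M\ge\Delta^{-6}$. At most $4\beta rK^{\beta-1}\le\Delta$ vertices lie in terminal sets, so the mixture has at most $\Delta^2$ components. The average of the $\eta$'s is thus at least $\Delta^{-8}$. Conditioning on distinct IDs can only increase this probability. ◀

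## 3.5 Extension to constant error probability

**Proof of Theorem 2.** Choose $\Delta^9$ disjoint sets of $\Delta^7$ IDs in $[n]$. On the $j$-th set draw an independent graph $G_j$ from $\mathcal D$, and leave all other vertices isolated. Fix the coins of the protocol so as to maximize its success probability on this distribution.

Let $\Pi_j$ be the messages of the vertices of $G_j$. The pairs $(G_j,\Pi_j)$ are independent. Define

$$\gamma_j=\max_I\ \Pr[I\text{ is a }\beta\text{-ruling set of }G_j\mid\Pi_j].$$

Lemma 10 gives $\mathbf E\gamma_j\le1-\Delta^{-8}$. Given all messages, the output is fixed and the graphs $G_j$ remain independent. A correct output must be correct on each of them. The success probability is therefore at most

$$\mathbf E\prod_j\gamma_j\le(1-\Delta^{-8})^{\Delta^9}\le\exp(-\Delta).$$

The randomized protocol does no better on this distribution, so the same bound holds for some graph in its support. ◀

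▶ **Corollary 11.** *Consider protocols that succeed with probability $2/3$ on every $n$-vertex graph. For $\beta\ge2$, the optimal message size for $\beta$-ruling sets is $\Omega(n^{1/(16\beta)}/\log^8n)$ and $O(n^{1/\beta}\log^2n)$. For every constant $a\ge3$, the smallest radius achievable with message size $O(\log^an)$ is $\Theta(\log n/\log\log n)$.*

**Proof.** Apply Theorem 2 with $\Delta=\lfloor n^{1/16}\rfloor$ and Theorem 1 with $\Delta=n$. Message size $O(\log^an)$ forces $n^{1/(16\beta)}=O(\log^{a+8}n)$, and hence $\beta=\Omega(\log n/\log\log n)$. This also excludes $\beta=1$, since an MIS is a 2-ruling set. Conversely, $\beta=\lceil\log n/\log\log n\rceil$ gives message size $O(\log^3n)$. ◀

# 4 Future Work

Three questions remain open.

1. Theorem 2 needs $n\ge\Delta^{16}$, so on general graphs it determines the exponent only up to a constant factor. Is $n^{1/\beta}$ the right bound there?
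2. The two schedules in Theorem 1 favor the longest and the average message, respectively. What is the exact trade-off between these two costs?
3. What radius can be achieved in two broadcast rounds if every message has polylogarithmic length?

# A Proofs from Section 3

**Proof of Lemma 4.** Each root has at most $\beta rM$ gadgets at each level, and $2\beta rMb_i\le\Gamma K^i$. For $j\ge1$, Lemma 3(c) gives

$$|C_j(p)|\le\sum_{i<j}\beta rM\cdot2D^{j-i}b_i\le\sum_{i<j}\Gamma D^{j-i}K^i=K^j\sum_{d=1}^j\frac{\Gamma}{(2\Gamma)^d}\le K^j.$$

Since $4Db_i\le K^{i+1}$, a gadget has at most $4D^{2\beta+1}b_i\le D^{2\beta}K^\beta$ block vertices. There are at most $\beta^3r^2M\le\Gamma^2$ gadgets and at most $\Gamma^2$ roots. So $G$ has at most $2\Gamma^2D^{2\beta}K^\beta\le K^{3\beta}\le\Delta^3$ vertices.

A block vertex of a level-$i$ gadget has at most $2Db_i+K^i\le K^\beta$ neighbors in that gadget. As a terminal, a vertex of $C_j(p)$ with $j<\beta$ gains neighbors only in $C_{j+1}(p)$, so it gains at most $K^\beta$. The edges between the teams add at most $\beta rK^\beta$ neighbors. By (1), every degree is less than $\Delta$.

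Now let $v\in C_j(p)$ with $j<\beta$. If $v$ is a block vertex of a level-$i$ gadget, its neighbors in that gadget are at skeleton distance at most $j-i+1\le\beta-i$ from $C_i(p)$. By Lemma 3(c), none of them is in the other terminal set. Its remaining neighbors are in $C_{j+1}(p)$. So all neighbors of $v$ lie in $C_0(p)\cup\dots\cup C_{j+1}(p)$. This shows that transversals are independent. It also shows that every vertex within $\beta$ hops of $p$ lies in $C_0(p)\cup\dots\cup C_\beta(p)$.

Let $I$ be a $\beta$-ruling set. Since $I$ is independent, there is a team for which $I$ avoids all the sets $C_\beta(p)$. For each of the $\beta r$ roots $p$ of that team, $I$ must meet $C_i(p)$ for some $i<\beta$. At least $r$ of these roots share the same $i$. ◀

**Proof of Claim 7.** Since $\nu\le\Lambda/|\mathcal I|$, the uniform distribution on $\mathcal I$ equals $\frac1\Lambda\nu+(1-\frac1\Lambda)\nu'$ for some distribution $\nu'$. We can thus generate a uniform list by marking each of the $b$ positions with probability $1/\Lambda$, then drawing the marked entries from $\nu$ and the others from $\nu'$. The number $m$ of marks has mean $b/\Lambda=M$ and variance at most $M$.

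To sample from $\mathcal L_\nu$, condition on $m\ge1$ and turn a uniformly random marked position into the hole. The erased entry has law $\nu$ and is independent of the punctured list. Since $\Pr[m=0]\le\exp(-M)$, this proves (a).

For (b), note that given $m$, deleting the hole leaves a uniformly random set of $m-1$ marked positions among $b-1$. It therefore suffices to compare the law of $m$ given $m\ge1$ with that of $1+\mathrm{Bin}(b-1,1/\Lambda)$. The latter has density $m/M$ relative to $\mathrm{Bin}(b,1/\Lambda)$. The distance is at most

$$\exp(-M)+\tfrac12\,\mathbf E|m/M-1|\le\exp(-M)+\frac1{2\sqrt M}\le0.01.\qquad◀$$

**Proof of Lemma 9.** We prove a weighted statement by induction on the number $a$ of variables. Give each of $a$ of the variables a $[0,1]$-valued weight $w_j(\omega_j)$. Call a weight *heavy* if its mean is at least $1/\Lambda$, and let the *potential* $\Phi$ be the sum of the means of the heavy weights. We claim that for every integer $h\ge0$ with $\Phi<2^h/\Lambda$,

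$$\mathbf E\Big[\prod_jw_j\prod_{j<k}\phi_{jk}\Big]\le2^a\Lambda^{h-a},$$

where the products range over these $a$ variables. The lemma is the case $a=r$ with all weights equal to 1.

The claim is clear for $a=0$. If $h=0$, no weight is heavy, and the left side is at most $\prod_j\mathbf Ew_j\le\Lambda^{-a}$.

Otherwise, number the variables $1,\dots,a$. For each value $x$ of $\omega_1$, define new weights $w_k^x=w_k\cdot\phi_{1k}(x,\cdot)$ for $k\ge2$. Let $\Psi(x)$ be the sum of $\mathbf Ew_k^x$ over those $k\ge2$ for which $w_k$ is heavy. The potential of the new weights is at most $\Psi(x)\le\Phi$.

Let $S=\{x:\Psi(x)>\Phi/2\}$. Suppose that $\Pr[\omega_1\in S]\ge1/\Lambda$. Applying the hypothesis to the indicator of $S$ and each heavy $w_k$ with $k\geq2$ gives $\mathbf E[\Psi\mid\omega_1\in S]\le\Phi/2$, a contradiction. So $\Pr[\omega_1\in S]<1/\Lambda$.

We use the induction hypothesis with $h$ when $x\in S$, and with $h-1$ when $x\notin S$. Since $w_1\le1$, the left side of the claim is at most

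$$\frac1\Lambda\cdot2^{a-1}\Lambda^{h-(a-1)}+2^{a-1}\Lambda^{(h-1)-(a-1)}=2^a\Lambda^{h-a}.\qquad◀$$
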